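# The Embedding Dimension of Kernel Behavioural Metrics, Instance by Instance

Claude

*Autonomous unpublished manuscript*

## Abstract

Castro et al. (2023) give two guarantees for the kernel similarity metric of a Markov decision process: a bound on value differences, and an embedding with relative error $\varepsilon$ in dimension $O(\varepsilon^{-2}\log|\mathcal X|)$. We show that the value bound is false, and that a power of the metric bounds value differences in all MDPs exactly when its exponent is at most $1/2$. For these powers we determine the optimal embedding dimension of **every individual MDP**, up to polylogarithmic factors. It is a packing number, which can be estimated in polynomial time.

The theorem holds for the snowflakes, with exponent at most $1/2$, of arbitrary finite subsets of Hilbert space. Its losses depend only on the doubling dimension and on $\log(1/\varepsilon)$. It therefore gives the exact exponent of $1/\varepsilon$ for every doubling set, and this exponent is always smaller than the Johnson–Lindenstrauss exponent $2$.

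## 1 Introduction

A behavioural metric shapes a learnt representation by prescribing how far apart the features of two states should be. For this to be useful, nearby states must have similar values, and the prescribed distances must fit in the available number of coordinates.

Castro et al. (2023) study both requirements for their kernel similarity metric $d_{ks}$, which equals the reduced MICo distance of Castro et al. (2021). They represent it by squared Euclidean distances, and bound the dimension with the Johnson–Lindenstrauss lemma. That bound sees nothing of the MDP except its number of distinguishable states. This leaves two questions.

1. Which powers of $d_{ks}$ control value differences?
2. For such a power and a given MDP, how many dimensions are needed?

The second question asks for an optimum over all nonlinear maps, for each instance separately. Nevertheless, it has a short answer. Let $\operatorname{asp}(S)$ be the ratio of the largest to the smallest value of $\sqrt{d_{ks}}$ between distinct states of a set $S$. For $0<\beta\le1$, the dimension needed to represent $d_{ks}^{\beta/2}$ with relative error $\varepsilon$ is, up to polylogarithmic factors,
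$$\max\big\{|S| : |S|\operatorname{asp}(S)^{2\beta}\le\varepsilon^{-2}\big\}.$$

Our contributions are as follows.

- We give a six-state counterexample to the additive value bound of Castro et al. (2023), and identify $\beta\le 1$ as the range in which $d_{ks}^{\beta/2}$ bounds values (Section 3.1).
- We introduce the packing number above and show that it is a lower bound for every instance (Sections 3.2 and 3.3).
- We construct an embedding that matches it (Sections 3.4 and 3.5).
- We show that every finite Euclidean geometry occurs in an MDP, and find the optimal exponent of $1/\varepsilon$ for every doubling subset of Hilbert space (Section 4).

## 2 Background

### 2.1 The kernel similarity metric

Fix an MDP with finite state space $\mathcal X$, discount $\gamma\in(0,1)$ and policy $\pi$. Write $r_x\in[-1,1]$ for the expected reward at $x$, $\mathcal P_x$ for the next-state law, and $V$ for the value function. Let $H=1/(1-\gamma)$.

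Castro et al. (2023) show that there is a unique positive definite kernel satisfying
$$k(x,y)=1-\tfrac12|r_x-r_y|+\gamma\,\mathbb E_{X'\sim\mathcal P_x,\,Y'\sim\mathcal P_y}[k(X',Y')],$$
where $X'$ and $Y'$ are independent. If $\varphi$ is its Hilbert space feature map, then
$$d_{ks}(x,y)=\|\varphi(x)-\varphi(y)\|^2=k(x,x)+k(y,y)-2k(x,y).$$

### 2.2 Snowflakes and doubling sets

For $0<\beta<2$, a change of variables gives a constant $c_\beta>0$ with
$$\rho^\beta=c_\beta\int_0^\infty(1-e^{-t\rho^2})\,t^{-1-\beta/2}\,dt\qquad(\rho\ge0).\tag{1}$$
Gaussian kernels are positive definite, so the *snowflake* $\|x-y\|^{\beta/2}$ of a Hilbert space distance is again a Hilbert space distance (Schoenberg, 1938).

A set is *$r$-separated* if its distinct points are at distance at least $r$. A metric space has *doubling dimension* at most $D$ if every ball can be covered by $2^D$ balls of half the radius. An $n$-point space has doubling dimension at most $\log_2 n$. We always take $D\ge2$. Iterating the definition shows that, for $R\ge r$,
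$$\text{an $r$-separated set of diameter at most $R$ has at most }(4R/r)^D\text{ points.}\tag{2}$$

We use two standard results. The first is Kirszbraun's theorem: a Lipschitz map from a subset of one Euclidean space to another extends to the whole space with the same constant. The second is a form of padded decomposition.

**Proposition 1** (Gupta et al., 2003; Abraham et al., 2008; Chan et al., 2010; see Gottlieb and Krauthgamer, 2011, Theorem 2.2). *There is an absolute constant $c_0\geq1$ with the following property. For every finite metric space of doubling dimension at most $D$ and every $r>0$, there are at most $c_0D^2$ partitions, with parts of diameter at most $c_0Dr$, such that each closed ball of radius $r$ lies in a part of one of them.*

### 2.3 Prior work on dimension reduction

The worst case of the lemma of Johnson and Lindenstrauss (1984) is understood. Lower bounds are due to Alon (2003), Larsen and Nelson (2017), and Alon and Klartag (2017). Jain (2026) matches them in all parameter ranges. These lower bounds concern specially constructed sets.

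Assouad (1983) embedded snowflakes of doubling spaces in bounded dimension. Naor and Neiman (2012) and Naor and Ren (2026) study worst-case trade-offs for snowflake embeddings. For distortion $1+\varepsilon$ on the real line, Kahane (1981) obtained dimension $O(1/\varepsilon)$ at $\beta=1$, and Talagrand (1992) treated the other exponents.

The closest work concerns snowflakes of doubling subsets of Hilbert space. Gottlieb and Krauthgamer (2011) obtained dimension $\tilde O(\varepsilon^{-4}D^2)$, and Bartal et al. (2011) obtained $\tilde O(\varepsilon^{-3}D)$. We know of no earlier characterisation of the optimal dimension of each set.

We take our outer framework from these last two papers: approximate a Gaussian kernel at one scale, extend from a net, and combine the scales by Assouad's method. Treating leading components exactly and the remainder randomly is a familiar idea in approximation theory and numerical linear algebra (for example, Makovoz, 1996; Meyer et al., 2021). Our lower bound combines a trace argument, as in Alon (2003), with an eigenvalue estimate in the style of Narcowich and Ward (1991) and Ball (1992). The main new step is the single-scale construction of Section 3.4.

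## 3 Value-dominating kernel metrics

### 3.1 Which powers bound value differences

Let $X_t$ be the state at time $t$, and put $F_{x,t}(u)=\Pr(r_{X_t}\le u\mid X_0=x)$. The usual identity between the energy and Cramér distances gives a closed form for $d_{ks}$.

**Lemma 2.** $\displaystyle d_{ks}(x,y)=\sum_{t\ge0}\gamma^t\int_{-1}^1(F_{x,t}-F_{y,t})^2\,du$. *In particular, $d_{ks}\le2H$.*

*Proof.* Unrolling the recursion gives $k(x,y)=\sum_t\gamma^t(1-\frac12\mathbb E|r_{X_t}-r_{Y_t}|)$, for independent trajectories from $x$ and $y$. Independent variables with distribution functions $F$ and $G$ have expected absolute difference $\int(F+G-2FG)$. Substitute this into $k(x,x)+k(y,y)-2k(x,y)$. ∎

Section 3.3 of Castro et al. (2023) asserts that
$$|V(x)-V(y)|\le d_{ks}(x,y)+\tfrac12\sum_{n\ge0}\gamma^n\big(\Delta_n(x)+\Delta_n(y)\big).\tag{3}$$
Here $\Delta_n(x)$ is the expected absolute reward difference between two independent successors of $X_n$. They deduce that the additive term is at most $\sqrt2\sigma H$ if the reward of the next state always has variance at most $\sigma^2$. Both value bounds fail. To state a replacement, define
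$$d_\beta=2H\,(d_{ks}/2H)^{\beta/2},$$
so that $d_2=d_{ks}$.

**Proposition 3.** *If $0<\beta\le1$, then $|V(x)-V(y)|\le d_\beta(x,y)$ in every MDP. On the other hand, for each $p\in(0,1)$ there is a six-state MDP with $\Delta_n\equiv0$, $\sigma=0$ and*
$$V(x)-V(y)=2\gamma^2Hp,\qquad d_{ks}(x,y)=2\gamma^2Hp^2.$$
*Hence (3) is false, and for $\beta>1$ no multiple $C(\beta,\gamma)\,d_\beta$ bounds value differences in every MDP.*

*Proof.* We have $V(x)-V(y)=\sum_t\gamma^t\int_{-1}^1(F_{y,t}-F_{x,t})\,du$. By Cauchy–Schwarz and Lemma 2, its absolute value is at most $\sqrt{2Hd_{ks}}=d_1$. Moreover $d_1\le d_\beta$ for $\beta\le1$, because $d_{ks}\le2H$.

For the example, take absorbing states $z_\pm$ with rewards $\pm1$, and states $a_\pm,x,y$ with reward $0$. The state $a_\pm$ moves to $z_\pm$, and $y$ moves to $a_-$. The state $x$ moves to $a_+$ with probability $p$, and to $a_-$ otherwise.

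All successors of any one state have the same reward, so $\Delta_n\equiv0$ and $\sigma=0$. The functions $F_{x,t}$ and $F_{y,t}$ agree for $t\le1$, and differ by $p$ on $[-1,1)$ for $t\ge2$. This gives both formulas. Taking $p=1/2$ violates (3) by $\gamma^2H/2$, and letting $p\to0$ proves the last claim. ∎

The error in the published proof is the identification of $|r_x-r_y|+\gamma\,\mathbb E\,d_m(X',Y')$ with the next iterate $d_{m+1}(x,y)$. That iterate also subtracts self-distance terms, which depend on later rewards as well as the next one.

### 3.2 The packing number

From now on fix $0<\beta\le1$. Let $Z$ be a subset of a Hilbert space with at least two points, and let $0<\varepsilon\le1/2$.

**Definition 4.** The *embedding dimension* $m(Z,\varepsilon)$ is the least $m$ for which some $\phi:Z\to\mathbb R^m$ satisfies
$$(1-\varepsilon)\|x-y\|^\beta\le\|\phi(x)-\phi(y)\|^2\le(1+\varepsilon)\|x-y\|^\beta\qquad(x,y\in Z).$$
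The *aspect ratio* $\operatorname{asp}(S)$ of a finite set is its diameter divided by its least positive distance. Singletons have aspect ratio $1$. The *packing number* is
$$M(Z,\varepsilon)=\max\big\{|S|:\ S\subseteq Z,\ \ |S|\operatorname{asp}(S)^{2\beta}\le\varepsilon^{-2}\big\}.$$

Both quantities are invariant under scaling. For $Z=\varphi(\mathcal X)$, the first is the least dimension in which squared Euclidean distances represent $d_\beta$ with relative error $\varepsilon$. By Proposition 3, such a representation satisfies $|V(x)-V(y)|\le\|\phi(x)-\phi(y)\|^2/(1-\varepsilon)$.

**Lemma 5.** *For $t\ge1$ we have $M(Z,\varepsilon/t)\le2t^2M(Z,\varepsilon)$. For finite $Z$, the number $M(Z,\varepsilon)$ can be approximated within a factor $72$ in polynomial time from the pairwise distances.*

*Proof.* Passing to a subset does not increase the aspect ratio. Hence $M(Z,\varepsilon)\ge\max\{1,\lfloor M(Z,\varepsilon/t)/t^2\rfloor\}$, which gives the first claim.

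For the second, range over $x\in Z$ and positive pairwise distances $r\le R$. Greedily find a maximal $(r/3)$-separated subset $S'$ of the ball $B(x,R)$. Output the largest value of $\min\{|S'|,\lfloor\varepsilon^{-2}(r/R)^{2\beta}\rfloor\}$.

Every $r$-separated subset of the ball has at most $|S'|$ points, so the output is at least $M(Z,\varepsilon)$. Since $\operatorname{asp}(S')\le6R/r$, it is at most $M(Z,\varepsilon/6)\le72M(Z,\varepsilon)$. ∎

We can now state the main result.

**Theorem 6.** *There are an absolute constant $C_0$, and constants $c,C>0$ depending only on $\beta$, such that every finite $Z$ of doubling dimension at most $D$ satisfies*
$$\frac cD\,M(Z,\varepsilon)\ \le\ m(Z,\varepsilon)\ \le\ C\Big(D+\log\frac1\varepsilon\Big)^{C_0}M(Z,\varepsilon).$$
*In particular, in every MDP the optimal dimension for $d_\beta$ is $M(\varphi(\mathcal X),\varepsilon)$ up to a factor $\operatorname{polylog}(|\mathcal X|/\varepsilon)$.*

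### 3.3 The lower bound

A snowflake of a separated set is far from every low-dimensional configuration, even when the set itself lies on a line.

*Proof of the lower bound in Theorem 6.* Let $S_0$ attain $M=M(Z,\varepsilon)$. Rescale so that its least distance is $1$, and let $a$ be its diameter. Thus $M\varepsilon^2a^{2\beta}\le1$. Put
$$\kappa=\frac{c_\beta}{\beta}(4D)^{-\beta/2},\qquad\theta=\min\{1,\kappa^2/2\}.$$
Choose $S\subseteq S_0$ with $N=\lfloor\theta M\rfloor$ points.

The matrices $G_t=(e^{-t\|x-y\|^2})_{x,y\in S}$ are positive semidefinite. For $t\ge4D$, (2) bounds each off-diagonal row sum by
$$\sum_{i\ge1}(8(i+1))^De^{-4Di^2}<\tfrac12,$$
so $G_t\succeq\frac12I$. By (1), every $w\in\mathbb R^S$ with $\sum_xw_x=0$ satisfies
$$-\sum_{x,y}w_xw_y\|x-y\|^\beta=c_\beta\int_0^\infty w^\top G_tw\;t^{-1-\beta/2}\,dt\ \ge\ \kappa\|w\|^2.$$

Let $\phi$ be an embedding in $\mathbb R^m$, and define $E_{xy}=\|\phi(x)-\phi(y)\|^2-\|x-y\|^\beta$ on $S$. Suppose that $w$ also satisfies $\sum_xw_x\phi(x)=0$. Then the first term of $E$ contributes nothing to $w^\top Ew$, and so $w^\top Ew\ge\kappa\|w\|^2$.

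Such vectors $w$ form a subspace of dimension at least $N-m-1$. Hence $E$ has at least that many eigenvalues greater than or equal to $\kappa$, and
$$\kappa^2(N-m-1)\le\|E\|_F^2\le N^2\varepsilon^2a^{2\beta}\le\theta N\le\kappa^2N/2.$$
Thus $m\ge N/2-1$. Since also $m\ge1$, we get $m\ge\theta M/5\ge cM/D$. ∎

### 3.4 An embedding for a single scale

Fix a working accuracy $\delta\in(0,1/2]$, and set
$$\Lambda=D+\log(1/\delta),\qquad J=\lceil(2/\beta)\log_2(1/\delta)\rceil,\qquad\tau=\delta2^{-J}.$$
We write $A\lesssim B$ if $A\le C\Lambda^{C'}B$, where $C$ depends only on $\beta$ and $C'$ is absolute. When two points $x,y$ are under discussion, $\rho$ denotes $\|x-y\|$.

Let $\nu$ be the probability measure on $[1,4]$ with density proportional to $t^{-1-\beta/2}$. Define
$$g(\rho)=2\int(1-e^{-t\rho^2})\,d\nu(t)\ \le\ \min\{2,8\rho^2\}.$$
Splitting (1) over the intervals $[4^j,4^{j+1}]$ gives a constant $a_\beta>0$ with
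$$\sum_{j\in\mathbb Z}2^{-j\beta}g(2^j\rho)=a_\beta\,\rho^\beta.\tag{4}$$

Our aim is to represent $g$. Since $Z$ is finite, we may assume that $Z\subset\mathbb R^N$ for some $N$. Let $Y$ be a maximal $\tau$-separated subset of $Z$. We first split a feature map for $g$ into orthogonal, localised pieces, with bounds that do not involve $N$.

**Lemma 7.** *There are numbers $1\le\chi,R\lesssim1$, a partition of $Y$ into clusters $I$, sets $B_I$ with $I\subseteq B_I\subseteq Y$, and Hilbert-valued maps $\Psi_I$ on $Y$, such that:*

1. *each $B_I$ has diameter at most $R$, and each point lies in at most $\chi$ of the sets $B_I$;*
2. *$\Psi_I$ vanishes outside $B_I$, has norm at most $1$, and is $5$-Lipschitz;*
3. *$\big|\sum_I\|\Psi_I(x)-\Psi_I(y)\|^2-g(\rho)\big|\le8\tau$ for all $x,y\in Y$.*

*Proof.* Let $p_{t,x}$ be the Gaussian density on $\mathbb R^N$ with mean $x$ and variance $1/(8t)$ in each coordinate. Define $\Phi(x)\in L^2(\nu\otimes du)$ by $\Phi(x)(t,u)=\sqrt{p_{t,x}(u)}$. Since $\int\sqrt{p_{t,x}p_{t,y}}\,du=e^{-t\rho^2}$, we have
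$$\|\Phi(x)\|=1,\qquad\|\Phi(x)-\Phi(y)\|^2=g(\rho).$$

Let $(\Omega_y)_{y\in Y}$ be the Voronoi partition of $\mathbb R^N$. For distinct $x,y\in Y$, the cell $\Omega_y$ lies in a half-space at distance $\rho/2$ from $x$. The one-dimensional Gaussian tail bound gives $\|\Phi(x)\mathbf 1_{\Omega_y}\|^2\le e^{-\rho^2}$.

Take $L=C\Lambda$, with $C$ sufficiently large in terms of $\beta$. By (2), and since $\log(1/\tau)=O_\beta(\Lambda)$,
$$\sum_{y\in Y:\,\|x-y\|>L}\|\Phi(x)\mathbf 1_{\Omega_y}\|^2\le\sum_{i\ge1}\Big(\frac{8(i+1)L}{\tau}\Big)^De^{-i^2L^2}\le\tau^2.\tag{5}$$

Apply Proposition 1 to $Z$ with $r=2L$. Colour each $x\in Y$ by the first partition that has a part containing $B(x,2L)$. A cluster is a nonempty set consisting of all points of one colour in one part of the corresponding partition. Distinct clusters of the same colour are more than $2L$ apart. Therefore the sets
$$B_I=\{x\in Y:\operatorname{dist}(x,I)\le L\}$$
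satisfy item 1, with $\chi=\lceil c_0D^2\rceil$ and $R=2c_0DL+2L$.

Put $\Psi_I(x)=\sum_{y\in I}\Phi(x)\mathbf 1_{\Omega_y}$ for $x\in B_I$, and $\Psi_I(x)=0$ otherwise. Different clusters give functions with disjoint supports, and $\|\Phi(x)-\sum_I\Psi_I(x)\|\le\tau$ by (5). This proves item 3. It also gives $\|\Psi_I(x)-\Psi_I(y)\|\le3\rho+2\tau\le5\rho$ for distinct $x,y\in Y$. ∎

Next we split each piece by resolution. A coarse component has few dimensions, so it can be kept exactly orthogonal to the corresponding components of even distant clusters. A fine component has many dimensions, and is kept orthogonal only to those of nearby clusters. We hold the ratio of distance to resolution constant. A single packing number then bounds the cost at every resolution.

**Lemma 8.** *There is a map $f:Z\to\mathbb R^{m_0}$, with $m_0\lesssim M(Z,\delta)$, such that*
$$\|f(x)-f(y)\|\lesssim\min\{1,\rho\}\qquad\text{for all }x,y,\tag{6}$$
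$$\big|\|f(x)-f(y)\|^2-g(\rho)\big|\lesssim\delta\rho^\beta\qquad\text{if }2^{-J}\le\rho\le2^J.\tag{7}$$

*Proof.* **Step 1: resolutions.** Write $M=M(Z,\delta)$, and define $\lambda$ by $(M+1)\lambda^{2\beta}=\delta^{-2}$. By the definition of $M$,
$$\text{every subset of $Z$ with aspect ratio at most $\lambda$ has at most $M$ points.}\tag{8}$$
Let $n$ be the largest nonnegative integer with $5R2^n\le\lambda$, or let $n=0$ if there is none. Put $h=2^{-n}$. In both cases $n\lesssim1$ and $h\le10R/\lambda$.

Choose nested sets $S_0\subseteq S_1\subseteq\cdots$, where $S_i$ is a maximal $2^{-i}$-separated subset of $Y$. Define
$$E_{I,-1}=\{0\},\qquad E_{I,i}=\operatorname{span}\Psi_I(S_i)\quad(0\le i<n),\qquad E_{I,n}=\operatorname{span}\Psi_I(Y).$$
For $0\le i\le n$, let $\Psi_{I,i}(x)$ be the orthogonal projection of $\Psi_I(x)$ onto $W_{I,i}=E_{I,i}\ominus E_{I,i-1}$.

For $i\ge1$, each $x\in Y$ is within $2^{1-i}$ of $S_{i-1}$, so $\|\Psi_{I,i}(x)\|\le10\cdot2^{-i}$. This bound also holds for $i=0$. The increments $\xi_{I,i}=\Psi_{I,i}(x)-\Psi_{I,i}(y)$ thus satisfy
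$$\|\xi_{I,i}\|\le20\min\{\rho,2^{-i}\}.\tag{9}$$
Let $T_{I,i}$ be the set of these increments as $x$ and $y$ range over $Y$.

**Step 2: counting.** For $i<n$, call two clusters *$i$-neighbours* if $\operatorname{dist}(B_I,B_{I'})\le2^{n-i}$. Each cluster is its own neighbour.

The union of the sets $B_{I'}$ over the $i$-neighbours of $I$ has diameter at most $3R+2^{n-i+1}\le5R2^{n-i}$. Its intersection with $S_i$ therefore has aspect ratio at most $\lambda$, and by (8) contains at most $M$ points. Since $\dim W_{I',i}\le|S_i\cap B_{I'}|$, item 1 of Lemma 7 gives
$$\sum_{I'\text{ an $i$-neighbour of }I}\dim W_{I',i}\le\chi M.\tag{10}$$

Say that two clusters are *in reach* if $\operatorname{dist}(B_I,B_{I'})\le2^{J+1}$. Put $Q=\big(4(3R+2^{J+2})/\tau\big)^D$. By (2), each cluster has at most $Q$ clusters in reach, and $|T_{I,i}|\le(Q+1)^2$. Set
$$A=8\log\big(8(Q+1)^5\big),\qquad b=2\chi M+\lceil A\rceil,\qquad s=\sqrt{A/b}<1.$$
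Then $A\lesssim1$ and $M+1\le b\lesssim M$. Consequently
$$s\,h^\beta\lesssim(M+1)^{-1/2}\lambda^{-\beta}=\delta.\tag{11}$$

**Step 3: placing the components.** We choose linear maps $U_{I,i}:W_{I,i}\to\mathbb R^b$ with three properties.

- **(a)** For $i<n$, each $U_{I,i}$ is an isometry, and distinct $i$-neighbours have orthogonal ranges.
- **(b)** For $\xi\in T_{I,n}$, we have $\big|\|U_{I,n}\xi\|^2-\|\xi\|^2\big|\le s\|\xi\|^2$.
- **(c)** For distinct $I,I'$ in reach, $0\le i\le n$, $\xi\in T_{I,i}$ and $\xi'\in T_{I',i}$, we have $|\langle U_{I,i}\xi,U_{I',i}\xi'\rangle|\le2s\|\xi\|\|\xi'\|$.

Fix $i$ and treat the clusters one at a time, regarding the earlier choices as fixed. If $i<n$, consider the orthogonal complement of the ranges of the earlier $i$-neighbours of $I$. By (10), its dimension is at least $b/2\ge\dim W_{I,i}$. Draw $U_{I,i}$ as a uniformly random isometry into this complement. If $i=n$, draw a matrix with independent $N(0,1/b)$ entries.

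In both cases, the spherical or Gaussian tail bound gives, for fixed $\xi$ and $w$,
$$\Pr\big(|\langle U_{I,i}\xi,w\rangle|>s\|\xi\|\|w\|\big)\le2e^{-bs^2/4}.$$
Apply this to the vectors $w=U_{I',i}\xi'$ of the earlier clusters in reach. These satisfy $\|w\|\le2\|\xi'\|$ by (a) or (b). The chi-squared tail bound shows that each condition in (b) fails with probability at most $2e^{-bs^2/8}$.

There are at most $2(Q+1)^5$ conditions at this step, so they all hold with probability at least $1/2$. Fix a successful choice and move to the next cluster.

**Step 4: the error on the net.** For $x\in Y$, define
$$f(x)=\bigoplus_{i=0}^n\ \sum_IU_{I,i}\Psi_{I,i}(x)\in\mathbb R^{(n+1)b}.$$
Fix $x,y\in Y$, and call $I$ *active* if $B_I$ contains $x$ or $y$. There are at most $2\chi$ active clusters, and only they contribute to $f(x)-f(y)$. Thus (9), (a) and (b) give (6) on $Y$.

Suppose that $\rho\le2^{J+1}$. Any two active clusters satisfy $\operatorname{dist}(B_I,B_{I'})\le\rho$, so they are in reach. We compare $\|f(x)-f(y)\|^2$ with $\sum_{I,i}\|\xi_{I,i}\|^2$, one block at a time.

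- If $i<n$ and $\rho\le2^{n-i}$, all active clusters are $i$-neighbours. By (a), there is no error.
- If $i<n$ and $\rho>2^{n-i}$, then $2^{-i}\le\min\{1,h\rho\}$. By (a), (c) and (9), the error is $\lesssim s\min\{1,h\rho\}^2\le s(h\rho)^\beta$.
- If $i=n$, then (b), (c) and (9) give an error $\lesssim s\min\{\rho,h\}^2\le s\,h^{2-\beta}\rho^\beta\le s(h\rho)^\beta$. The last inequality uses $\beta\le1$.

Summing over $i$, and using (11) and item 3 of Lemma 7, we obtain
$$\big|\|f(x)-f(y)\|^2-g(\rho)\big|\lesssim\delta\rho^\beta+\tau.\tag{12}$$

**Step 5: extension.** Extend $f$ to $Z$ by Kirszbraun's theorem. Every point of $Z$ is within $\tau$ of $Y$, so (6) still holds.

Let $x,y\in Z$ satisfy $2^{-J}\le\rho\le2^J$. Their nearest points in $Y$ are at distance at most $\rho+2\tau\le2\rho$. Moving to those points changes both $\|f(x)-f(y)\|^2$ and $g(\rho)$ by $\lesssim\tau$. Hence (12) holds for $x$ and $y$ too. Finally, $\tau=\delta2^{-J}\le\delta\rho^\beta$, which gives (7). ∎

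### 3.5 Combining the scales

*Proof of the upper bound in Theorem 6.* For each $j\in\mathbb Z$, let $f^{(j)}$ be the map that Lemma 8 gives for $2^jZ$. These sets have the same doubling dimension and packing number, so we can use one $m_0$ for all of them.

Put $f_j(x)=2^{-j\beta/2}f^{(j)}(2^jx)$. Fix $x_0\in Z$, and define
$$\phi(x)=a_\beta^{-1/2}\bigoplus_{i=0}^{2J-1}\ \sum_{j\equiv i\ (\mathrm{mod}\ 2J)}\big(f_j(x)-f_j(x_0)\big).$$

For $x\ne y$, let $u_j=f_j(x)-f_j(y)$, and choose $j_0$ with $1\le2^{j_0}\rho<2$. By (6),
$$\|u_j\|\lesssim2^{-j\beta/2}\min\{1,2^j\rho\}\lesssim\rho^{\beta/2}\,2^{-\beta|j-j_0|/2}.$$
In particular, the series defining $\phi$ converge absolutely.

The window $\mathcal J=\{j:-J\le j-j_0<J\}$ contains each residue modulo $2J$ exactly once. We can therefore write $a_\beta^{1/2}(\phi(x)-\phi(y))=u+w$, where
$$\|u\|^2=\sum_{j\in\mathcal J}\|u_j\|^2,\qquad\|w\|\le\sum_{j\notin\mathcal J}\|u_j\|\lesssim\delta\rho^{\beta/2}.$$

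For each of the $2J\lesssim1$ indices in $\mathcal J$, (7) gives
$$\big|\|u_j\|^2-2^{-j\beta}g(2^j\rho)\big|\lesssim\delta\rho^\beta.$$
The terms of (4) outside $\mathcal J$ sum to $\lesssim\delta^2\rho^\beta$. Hence $\big|\|u\|^2-a_\beta\rho^\beta\big|\lesssim\delta\rho^\beta$, and so
$$\big|\|\phi(x)-\phi(y)\|^2-\rho^\beta\big|\lesssim\delta\rho^\beta.$$
The dimension of $\phi$ is $2Jm_0\lesssim M(Z,\delta)$.

It remains to choose $\delta$. Write the relative error bound as $C\Lambda^{C'}\delta$, and take
$$\delta=\frac{\varepsilon}{C_1(D+\log(1/\varepsilon))^{C'}}.$$
Then $\Lambda\le(1+C'+\log C_1)(D+\log(1/\varepsilon))$. The error is therefore at most $\varepsilon$ once $C_1$ is large enough in terms of $\beta$. By Lemma 5, $M(Z,\delta)\le2(\varepsilon/\delta)^2M(Z,\varepsilon)$, which completes the proof. ∎

## 4 Examples and consequences

### 4.1 Every Euclidean geometry occurs in an MDP

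Theorem 6 concerns arbitrary finite subsets of Hilbert space. The next result shows that MDPs require this generality.

**Proposition 9.** *For every $\gamma\in(0,1)$ and every finite $Z\subset\mathbb R^N$, there is an MDP with $|Z|+N+1$ states in which $\varphi(\mathcal X)$ contains a scaled copy of $Z$.*

*Proof.* Take absorbing states $z_0,\dots,z_N$, where $z_i$ has reward $4^{-i}$. For each $v\in Z$, add a state $x_v$ with reward $0$. It moves to $z_i$ with probability
$$\frac1{N+1}+a_{i+1}(v)-a_i(v),$$
where $a_0=a_{N+1}=0$ and $a_i(v)=\eta2^iv_i$ otherwise. For small $\eta>0$ these numbers form a probability distribution.

Let $t\ge1$ and $u\in[4^{-i},4^{1-i})$, with $1\le i\le N$. Then $1-F_{x_v,t}(u)=i/(N+1)+a_i(v)$. For all other $(t,u)$, the distribution function does not depend on $v$. Lemma 2 gives $d_{ks}(x_v,x_w)=3\gamma H\eta^2\|v-w\|^2$. ∎

Up to scale and a factor $\sqrt3$, the auxiliary states have the geometry of $\{2^{-i}\}\subset\mathbb R$. They therefore increase the doubling dimension by at most a constant factor, and add $O_\beta(\log(1/\varepsilon))$ to the packing number.

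**Example 1 (no improvement).** A set of $n$ equidistant states has $M=\min\{n,\lfloor\varepsilon^{-2}\rfloor\}$, so the Johnson–Lindenstrauss exponent is attained. A volume argument also forces dimension $\Omega(\log n)$. Some dependence on $D$ in the upper bound of Theorem 6 is thus necessary.

**Example 2 (low-rank dynamics).** Suppose that the transition matrix has rank $q$. By Lemma 2,
$$d_{ks}(x,y)=|r_x-r_y|+\|w(x)-w(y)\|^2$$
for some $w:\mathcal X\to\mathbb R^q$. Covering the reward interval and $\mathbb R^q$ separately shows that $D=O(q)$, and that a set of aspect ratio $\lambda$ has at most $(C\lambda)^{q+2}$ points. Hence $d_1$ embeds in dimension
$$\big(q+\log(1/\varepsilon)\big)^{O(1)}\,\varepsilon^{-2(q+2)/(q+4)},$$
however many states there are.

### 4.2 The exponent of a doubling set

For a possibly infinite doubling set $Z$, let $N_Z(\lambda)$ be the largest size of a subset of aspect ratio at most $\lambda$. The *Assouad dimension* of $Z$ is
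$$D_A=\lim_{\lambda\to\infty}\frac{\log N_Z(\lambda)}{\log\lambda}.$$
The limit exists because $N_Z(\lambda)$ is comparable to the worst-case number of $r$-balls needed to cover a $\lambda r$-ball, and that number is submultiplicative in $\lambda$.

**Corollary 10.** *For every doubling subset $Z$ of a Hilbert space and every $0<\beta\le1$,*
$$\lim_{\varepsilon\to0}\frac{\log m(Z,\varepsilon)}{\log(1/\varepsilon)}=\frac{2D_A}{D_A+2\beta}<2.$$

*Proof.* Normalise embeddings by $\phi(x_0)=0$. Each $\phi(x)$ then lies in a compact ball, so by Tychonoff's theorem $m(Z,\varepsilon)$ is the supremum of its values on finite subsets. The same is true of $M$. The finite subsets have uniformly bounded doubling dimension, so Theorem 6 gives $m(Z,\varepsilon)=M(Z,\varepsilon)\,\varepsilon^{o(1)}$. Finally,
$$M(Z,\varepsilon)=\max_{\lambda\ge1}\ \min\big\{N_Z(\lambda),\ \lfloor\varepsilon^{-2}\lambda^{-2\beta}\rfloor\big\}.$$
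Since $N_Z(\lambda)=\lambda^{D_A+o(1)}$, the two terms balance at $\lambda=\varepsilon^{-2/(D_A+2\beta)+o(1)}$. ∎

In the range $\beta\le1$, this replaces the exponents $4$ of Gottlieb and Krauthgamer (2011) and $3$ of Bartal et al. (2011) by the exact exponent of each set. For the line at $\beta=1$ it gives $2/3$, compared with the exponent $1$ of Kahane's construction.

## 5 Discussion

Theorem 6 identifies a single obstruction to low-dimensional representation: a large group of states at comparable distances from one another. States that are spread over many scales cost little. By Lemma 5, the required dimension can be estimated from the distances before any embedding is fitted.

The result has limits. The exponent $C_0$ is not optimised, so the construction is not a practical recipe, and we say nothing about whether gradient descent finds a comparable embedding.

The theorem also does not cover $d_{ks}$ itself, which is the case $\beta=2$. There the lower bound fails, because collinear points embed exactly in one dimension. A recent preprint (OpenAI, 2026) constructs a doubling subset of Hilbert space with no finite-dimensional bi-Lipschitz embedding. Together with Proposition 9, it implies that the upper bound fails at $\beta=2$ as well. None of our proofs uses that preprint.

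We do not know whether Theorem 6 extends to $1<\beta<2$. The obstacle is the term $h^{2-\beta}$ in Step 4 of Lemma 8. By Proposition 3, those powers do not bound value differences.

## 6 Conclusion

The kernel similarity metric bounds value differences in general only after it is raised to a power of at most $1/2$. For each such power and each MDP, one packing number gives the optimal embedding dimension up to polylogarithmic factors. The Johnson–Lindenstrauss rate is the extreme case of this formula, and every family of MDPs with bounded doubling dimension admits a polynomially better dependence on the accuracy.
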